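Claude

*Autonomous unpublished manuscript*

Classification: Statistics

# Regression to the Mean Without Repeated Measurements

**ABSTRACT**

In regression to the mean, a random vector is to be predicted from a copy contaminated by an independent additive error. If both distributions are unknown and each subject is measured once, the problem is generally regarded as unidentifiable. We show that, for signals with a smooth positive density on a box, this depends on the dimension. In one dimension identification can fail at every such density. In dimension $p\ge2$ there is an explicit open and dense set of such densities for which the law of the data determines both distributions, up to a shift. The error may have any bounded law whose range in one coordinate is shorter than that of the signal. Suppose in addition that the box is known, the density has Sobolev smoothness $\beta>p$, and the error characteristic function has a polynomially varying envelope of order $\gamma$. Then a least squares estimator recovers the signal density with mean integrated squared error $O(n^{-2\beta/(2\beta+2\gamma+p)})$, which is the minimax rate for a *known* error law. The regression-to-the-mean function and the error distribution are also estimated at polynomial rates.

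## Introduction

It has been understood since Galton (1) that a noisy measurement should be moved toward the bulk of the population before it is used as a prediction. The right correction depends on the laws of both signal and error. For normal errors with known covariance it can be read off from the density of the data (2,3). Müller, Abramson and Azari (4) asked what can be done when neither law is known. They set the exact problem aside as unidentifiable, and showed that the normal-error formula remains valid to first order as the errors tend to zero. They estimated the error covariance from repeated measurements, and raised the estimation of the error distribution as an open problem.

Other work supplies the missing information in several ways. One is replication (5–7). Another is to assume errors that are small and of known size (8), or approximately normal (9). With single measurements, the error has been taken to belong to a given scale family (10), to be symmetric (11), or to consist of two independent blocks of coordinates (12). The last result, due to Gassiat, Le Corff and Lehéricy, is the closest to ours in the statistical literature. It needs no conditions on the error tails or on the shape of the signal's support, and its optimal rates are logarithmic. It does not cover bivariate errors with correlated coordinates, such as those estimated in the glucose example of (4).

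We work with single measurements and errors of fixed size. The errors need no symmetry, no independent coordinates and no parametric form. In exchange, the signal must have a smooth positive density on a box in dimension $p\ge2$, outside an explicit negligible set, and the error must be narrower than the signal in one coordinate. Both laws are then identified. If the box is known and the error is ordinary smooth in a weak sense, ignorance of the error law costs nothing in the rate of deconvolution.

The geometric idea comes from image restoration. Lane and Bates (13) observed that the complex zeros of a multidimensional convolution form surfaces, each belonging to one of the factors. Generic irreducibility is classical for polynomials (14), and irreducible Fourier transforms were constructed in (15). These facts concern exact data. Our contributions are an irreducibility theorem for an open, dense set of densities and for all high-frequency limits of their transforms, and a stability inequality that turns this into an optimal statistical rate.

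## The Problem with Single Measurements

Let $\tilde X=X+\delta$, where $X$ has density $f$ and $\delta$ is independent of $X$ with law $\nu$. The regression-to-the-mean function is

$$r(y)=E(X\mid \tilde X=y)=\frac{\{(xf)*\nu\}(y)}{(f*\nu)(y)}. \tag{1}$$

If $\hat r$ is computed from other subjects, its mean squared prediction error exceeds the Bayes risk by

$$E\int|\hat r-r|^2\,(f*\nu). \tag{2}$$

For a function or measure $u$, write

$$Lu(z)=\int e^{-z\cdot x}\,u(dx),\qquad z\in\mathbb C^p. \tag{3}$$

The data reveal only the product $Lf\cdot L\nu$. We put $Q=[0,1]^p$ and extend functions on $Q$ by zero. The $L^2$ norm is $\|\cdot\|$, and the norm of the Sobolev space $H^\beta(Q)$ is $\|\cdot\|_\beta$.

In one dimension the zeros of $Lf$ are isolated and can be traded with those of $L\nu$. Known support and small errors do not prevent this.

**Theorem 2.1** *Let $p=1$, $\beta\ge1$ and $a>0$, and let $f\in H^\beta[0,1]$ be any positive density. There are positive densities $g$, arbitrarily close to $f$ in $H^\beta$, and mean-zero laws $\nu,\mu$ on $[-a,a]$, such that $f*\nu=g*\mu$ but the two regression-to-the-mean functions differ.*

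*Proof.* By Lemma A.1 below, $Lf$ has nonreal zeros $\sigma$ with bounded real part and arbitrarily large modulus. Put $P(s)=(1-s/\sigma)(1-s/\bar\sigma)$ and $D=d/dx$. Let $h$ solve $P(D)h=f$ and vanish on $(-\infty,0]$. Since $Lf(\sigma)=Lf(\bar\sigma)=0$, it also vanishes on $[1,\infty)$. Moreover $h\in H^{\beta+2}[0,1]$ and $\int h=1$.

Let $q$ be the density proportional to $(a^2/4-x^2)_+^2$. For large $|\sigma|$, the function
$$\mu=P(D)q=q+|\sigma|^{-2}(q''-2q'\operatorname{Re}\sigma)$$
is bounded away from zero on $(-a/2,a/2)$. Indeed, the bracket is positive near the endpoints, and $q$ dominates elsewhere.

For small $\eta>0$, both $g=f+\eta h''$ and $\nu=\mu+\eta q''$ are densities, and
$$f*\nu=P(D)\{P(D)+\eta D^2\}(h*q)=g*\mu .$$
The two errors have the same mean $2|\sigma|^{-2}\operatorname{Re}\sigma$, so a small common shift centers them. Finally, $\operatorname{cov}\{r(\tilde X),\tilde X\}=\operatorname{var}X$, and the variances of $g$ and $f$ differ by $2\eta$. ∎

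By taking products, the same failure occurs in every dimension for signals with independent coordinates. Some densities must therefore be excluded.

## The Multivariate Case

Let $e_1,\dots,e_p$ be the coordinate vectors. We use the following assumptions.

(A1) The data are $\tilde X_i=X_i+\delta_i$, $1\le i\le n$. The $X_i$ are i.i.d. with density $f$ on $Q$, where $p\ge2$. The $\delta_i$ are i.i.d. with law $\nu$ and independent of the $X_i$.

(A2) The density $f$ belongs to $H^p(Q)$ and is positive on $Q$. For all $j\ne k$,
$$f(0)f(e_j+e_k)\ne f(e_j)f(e_k), \tag{4}$$
and the following entire function of $s$ has only simple zeros:
$$\int_0^1e^{-sx}f(xe_j)\,dx\ \cdot\int_0^1e^{-sx}f(xe_j+e_k)\,dx. \tag{5}$$

Eq. 4 says that certain odds ratios at the corners differ from one. The condition on Eq. 5 implies that the transforms of two parallel edges share no zero. It resembles the coprimality condition of multichannel system identification (16). Both conditions hold generically.

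**Proposition 3.1** *Let $\beta\ge p$. The functions $v\in H^\beta(Q)$ for which $e^v/\int e^v$ satisfies (A2) form an open dense set. This set has probability one under every Gaussian measure with full support in $H^\beta(Q)$.*

Fix $0<a<1/2$ and $M\ge1$, and put
$$S=\{x\in\mathbb R^p:\ |x_1|\le a,\ |x|\le M\}.$$
For $0<\rho\le\infty$, let $\mathcal E_\rho$ consist of all laws $\nu_1*\nu_2*\nu_3$, where

- $\nu_1$ is any law on $S$;
- $\nu_2$ is centered normal, possibly degenerate, with covariance of trace at most $M$;
- $\nu_3$ is any law with $\int e^{\rho|x|}\nu_3(dx)\le2$, and is omitted if $\rho=\infty$.

Let $Z_f$ be the zero set of $Lf$ in $\mathbb C^p$, and let $\rho_f$ be its distance from the origin. Under (A2), $\rho_f$ is finite.

**Theorem 3.2** *Let $p\ge2$ and let $f$ satisfy (A2).*

*(i) Let $\rho>\rho_f$, let $\nu,\mu\in\mathcal E_\rho$, and let $g$ be any square integrable density on $Q$. If $f*\nu=g*\mu$, then $g=f$ and $\mu=\nu$.*

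*(ii) Let $g$ be a density on any axis-parallel box, satisfying (A2) once that box is shifted and rescaled to $Q$. Let $\nu,\mu$ be compactly supported laws whose ranges in the first coordinate are shorter than those of $f,g$, respectively. If $f*\nu=g*\mu$, then $g$ and $\mu$ are opposite translates of $f$ and $\nu$. If both errors have mean zero, the translation is zero.*

Part (i) covers narrow errors, normal errors, all sufficiently small errors with exponential tails, and their sums. Part (ii) shows that the box need not be known for identification. The bound $a<1/2$ is sharp in general: at $a=1/2$ the error can be a translate of another density on $Q$, and signal and error can be interchanged.

The reason for the theorem is that $Z_f$ is a single irreducible hypersurface. No piece of it can be handed to the error separately, and the whole of it is too large for the transform of a narrow error.

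## Least Squares for Regression to the Mean

For rates we need smoothness conditions. Define the envelope of the error characteristic function by
$$w_\nu(\xi)=\max_{\eta\in\mathbb R^p,\ |\eta|\le1}|L\nu(i\xi+i\eta)| .$$

(A3) For a given $\beta>p$, the density $f$ belongs to the class $\mathcal D$ of densities on $Q$ with $\|f\|_\beta\le M$.

(A4) For a given $\gamma\ge0$, the law $\nu$ belongs to the class $\mathcal F$ of laws on $S$ with
$$w_\nu(\xi+\eta)\le M(1+|\eta|)^\gamma\,w_\nu(\xi)\qquad\text{for all }\xi,\eta\in\mathbb R^p. \tag{6}$$

For suitable $M$, Eq. 6 follows from the usual ordinary smoothness condition $|L\nu(i\xi)|\asymp(1+|\xi|)^{-\gamma}$. It also allows zeros and anisotropy. Uniform laws on ellipsoids satisfy it with $\gamma=(p+1)/2$, and uniform laws on boxes with $\gamma=p$. The errors constructed in Theorem 2.1 satisfy it with $\gamma=1$, so it does not by itself give identification.

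Let $\varphi_n(\xi)=n^{-1}\sum_{l=1}^n e^{-i\xi\cdot\tilde X_l}$ and $T=n^{1/(2\beta+2\gamma+p)}$. Define two sets of frequencies,
$$\Omega_1=\{|\xi|\le T\},\qquad \Omega_2=\Big\{\prod_j(1+|\xi_j|)\le n^{1/2}\Big\}.$$
Let $(\hat f,\hat\nu)$ minimize
$$\sum_{k=1}^2\frac1{|\Omega_k|}\int_{\Omega_k}\big|Lg(i\xi)\,L\mu(i\xi)-\varphi_n(\xi)\big|^2d\xi \tag{7}$$
over $(g,\mu)\in\mathcal D\times\mathcal F$. A measurable minimizer exists, because $\mathcal D$ is compact in $H^p$, $\mathcal F$ is weakly compact, and the criterion is continuous. Condition (A2) is not imposed in the fit.

Define $\hat r$ by substituting $(\hat f,\hat\nu)$ in Eq. 1, with a fixed value in $Q$ where the denominator vanishes. Let $F,\hat F$ be the distribution functions of $\nu,\hat\nu$. The following is the main result.

**Theorem 4.1** *Assume (A1). Let $\mathcal G$ be any $L^2$-closed subset of $\mathcal D$ whose members satisfy (A2), and put $\epsilon_n=n^{-\beta/(2\beta+2\gamma+p)}$. There is a constant $C$ such that, for all $n\ge2$, $f\in\mathcal G$ and $\nu\in\mathcal F$,*
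$$E\|\hat f-f\|^2\le C\epsilon_n^2, \tag{8}$$
$$E\int|\hat r-r|\,(f*\nu)+E\|\hat F-F\|_{L^2([-M,M]^p)}\le C\big\{\epsilon_n+n^{-1/4}(\log n)^{(p-1)/2}\big\}. \tag{9}$$

*Conversely, suppose that $\mathcal G$ contains all densities in an $H^\beta$ neighborhood of one of its members, and that $\nu\in\mathcal F$ satisfies $|L\nu(i\xi)|=O(|\xi|^{-\gamma})$. Then every estimator of $f$, even one that uses $\nu$, has maximal mean integrated squared error over $\mathcal G$ at least $c\epsilon_n^2$, with $c>0$.*

By Proposition 3.1, $\mathcal G$ may be taken to be the densities in a small closed $H^\beta$ ball about any density that satisfies (A2) and has $\|f\|_\beta<M$. Since $r$ and $\hat r$ take values in $Q$, Eq. 9 also bounds the excess risk in Eq. 2, up to a factor $\sqrt p$. A subject in the sample is predicted by leaving it out of the fit.

Consistency does not require (A4) or bounded errors.

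**Theorem 4.2** *Assume (A1)–(A3), and let $\nu\in\mathcal E_\rho$ for a given $\rho>\rho_f$. Let $(\hat f,\hat\nu)$ minimize $\int|Lg(i\xi)L\mu(i\xi)-\varphi_n(\xi)|^2e^{-|\xi|^2}d\xi$ over $\mathcal D\times\mathcal E_\rho$. Then, in probability, $\hat f\to f$ in $L^2$ and $\hat\nu\to\nu$ weakly. The excess risk in Eq. 2 tends to zero.*

## Concluding Remarks

Under (A1)–(A4), dependence between the coordinates of the signal supplies the information that is usually obtained from replication. The exact regression-to-the-mean function and the error distribution, both sought in (4), can be estimated without letting the errors shrink.

Several questions remain. The proofs use the box and the positivity of the density at its corners, and do not cover curved supports or densities that vanish at the boundary. We do not claim that the rate in Eq. 9 is optimal. For unbounded errors we prove only consistency, and for an unknown box only identification. The constant in Theorem 4.1 comes from a compactness argument, and the minimization in Eq. 7 is not convex. Explicit constants and an efficient algorithm would be useful.

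## Appendix: Proofs

### Preliminaries

We use these standard facts about analytic sets (17).

- A regular point belongs to exactly one irreducible component, and a connected set of regular points lies in a single component.
- If an entire function does not vanish identically on an irreducible hypersurface in $\mathbb C^p$, its zeros there are nowhere dense and have dimension at most $p-2$.
- Given an analytic set of dimension at most $p-2$ and a point, some complex 2-plane through that point meets the set in no other nearby point.
- The maximum principle holds on analytic sets without isolated points.

We also use Hartogs' theorem (18, ch. II). The complement of a hypersurface $W$ is connected and pseudoconvex. Consequently, if $d_j(z)=\inf\{|\zeta|:z+\zeta e_j\in W\}$, then $-\log d_j$ is plurisubharmonic, or identically $-\infty$, on that complement.

Let $u$ be a finite complex measure on a fixed compact set, and let $\theta\in C_c^\infty$ equal one on that set. Fourier inversion gives
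$$Lu(z)=(2\pi)^{-p}\int Lu(i\xi)\,L\theta(z-i\xi)\,d\xi. \tag{A.1}$$
For $\alpha\in\mathbb Z^p$ put $B_\alpha(R)=\{z\in\mathbb C^p:|z-2\pi i\alpha|\le R\}$. The rapid decay of $L\theta$ and the Cauchy–Schwarz inequality give, for every $R$ and $N$,
$$\sup_{B_\alpha(R)}|Lu|^2\le C\int|Lu(i\xi)|^2(1+|\xi-2\pi\alpha|)^{-N}d\xi. \tag{A.2}$$

On the complex space $H^1[0,1]$ define the functionals
$$\ell_s(b)=Lb(s),\qquad \ell_s^*(b)=b(0)-e^{-s}b(1).$$
Integration by parts gives
$$s\,\ell_s(b)=\ell^*_s(b)+\ell_s(b'). \tag{A.3}$$
The Cauchy–Schwarz inequality and the Riemann–Lebesgue lemma now give two limits.

(L1) As $\operatorname{Re}s\to+\infty$, both $s\ell_s$ and $\ell_s^*$ converge in norm to evaluation at $0$, uniformly in $\operatorname{Im}s$.

(L2) As $|m|\to\infty$ through the integers, $2\pi im\,\ell_{s+2\pi im}$ converges weakly to $\ell_s^*$, with norms bounded locally uniformly in $s$.

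The space $H^p(Q)$ embeds continuously in the Hilbert tensor product of $p$ copies of $H^1[0,1]$. These functionals and their limits may therefore be applied to $f$ in any set of coordinates. By Montel's theorem, limits of entire functions obtained from (L2) are locally uniform.

The first lemma is a version of the classical sampling theory for sine-type functions (19).

**Lemma A.1** *Let $b_0\in H^1[0,1]$ with $b_0(0)b_0(1)\ne0$, and let $e^\tau=b_0(1)/b_0(0)$.*

*(a) With finitely many exceptions, the zeros of $Lb_0$ are simple and form a sequence $\tau+2\pi im+o(1)$, $|m|\to\infty$. For each small $\varepsilon>0$ and all $b$ sufficiently close to $b_0$ in $H^1$, the zeros of $Lb$ lie in the disjoint discs of radius $\varepsilon$ about the zeros of $Lb_0$. In each disc the two functions have equally many zeros, counted with multiplicity.*

*(b) If all zeros of $Lb_0$ are simple, there is $C$ such that, for all $b$ near $b_0$ and all $u\in L^2[0,1]$,*
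$$\min_{c\in\mathbb C}\|u-cb\|^2\le C\sum_{t:\,Lb(t)=0}|Lu(t)|^2 .$$

*Proof.* (a) Put $\omega(s)=\max(1,|e^{-s}|)$. Approximation by smooth functions shows that $Lu(s)=o\{\omega(s)\}$ as $|s|\to\infty$, for every $u\in L^1[0,1]$. By Eq. A.3,
$$sLb_0(s)=\ell_s^*(b_0)+o\{\omega(s)\}.$$
At any fixed positive distance from $\tau+2\pi i\mathbb Z$ we have $|\ell_s^*(b_0)|\ge c\,\omega(s)$. Rouché's theorem gives the first assertion. Outside the $\varepsilon$-discs we also obtain
$$|Lb_0(s)|\ge c_\varepsilon\,\omega(s)/(1+|s|). \tag{A.4}$$
Eq. A.3 gives $|L(b-b_0)(s)|\le C\|b-b_0\|_{H^1}\,\omega(s)/(1+|s|)$. A second application of Rouché's theorem completes (a).

(b) Let $\mathcal S_bu$ be the vector of values of $Lu$ at the zeros of $Lb$. Eq. A.2, applied to $xu$, yields
$$\sum_m\sup_{B_m(R)}|(Lu)'|^2\le C\|u\|^2.$$
Thus moving the sampling points by at most $\varepsilon$ changes the vector of values by at most $C\varepsilon\|u\|$ in $\ell^2$.

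Parseval's identity gives $\sum_m|Lu(\tau+2\pi im)|^2\ge c\|u\|^2$. Together with (a), this implies for large $K$ that
$$\|u\|^2\le C\|\mathcal S_{b_0}u\|^2+C\sum_{|m|\le K}|Lu(\tau+2\pi im)|^2 .$$
The last term comes from an operator of finite rank. Hence $\mathcal S_{b_0}$ is bounded below on the orthogonal complement of its kernel.

If $u$ is in that kernel, then $Lu/Lb_0$ is entire. By Eq. A.4 and the maximum principle in the discs, it is $o(|s|)$, hence constant. The kernel is therefore $\mathbb Cb_0$, which proves (b) for $b=b_0$.

For $b$ near $b_0$ we may assume $u\perp b$, because $\mathcal S_bb=0$. The distance from $u$ to $\mathbb Cb_0$ is then at least $\|u\|/2$, so
$$\|u\|\le C\|\mathcal S_{b_0}u\|\le C\|\mathcal S_bu\|+C\varepsilon\|u\|.$$
Take $\varepsilon$ small. ∎

**Proof of Proposition 3.1.** Condition (A2) is unaffected by normalization. The map $v\mapsto e^v$ is an analytic homeomorphism of the Banach algebra $H^\beta(Q)$ onto its positive functions. Eq. 4 excludes finitely many closed hyperplanes of functions $v$.

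Fix $v_0$ outside these hyperplanes, and a pair $j\ne k$. By Lemma A.1(a) and Eq. 4, the distant zeros of the two factors in Eq. 5 are simple and lie near different vertical lines. There are therefore a disc in $\mathbb C$ and a ball about $v_0$ such that, throughout the ball, no zero lies on the boundary of the disc and all zeros outside it are simple.

Let $d(v)$ be the discriminant of the zeros inside the disc. It is a polynomial in their power sums, which are contour integrals. Hence $d$ is real-analytic. Within the ball, the condition on Eq. 5 is equivalent to $d(v)\ne0$.

We claim that $d\not\equiv0$. Let $A,B$ be the two factors at $v_0$. Choose a line $\operatorname{Re}s=c_0$ free of their zeros, and let $K$ be the transform of $e^{c_0x}$ on $[0,1]$. All zeros of $K$ lie on this line. Adding
$$\{t_0(1-x_k)+t_1x_k\}e^{c_0x_j}$$
to $e^{v_0}$ replaces the factors by $A+t_0K$ and $B+t_1K$. The first has simple zeros unless $t_0$ is one of the countably many critical values of $-A/K$. For fixed $t_0$, only countably many $t_1$ give the second factor a multiple zero or a zero in common with the first. Arbitrarily small good perturbations thus exist. This proves the claim, and with it openness and density.

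Finally, take a countable subset of the Cameron–Martin space that is dense in $H^\beta$. At every zero of $d$, some derivative $\partial_{h_1}\cdots\partial_{h_l}d$ in these directions is nonzero. Taking $l$ minimal places the point in
$$\{\partial_{h_2}\cdots\partial_{h_l}d=0,\quad \partial_{h_1}\cdots\partial_{h_l}d\ne0\}.$$
This set meets each line parallel to $h_1$ in a discrete set. The conditional laws on those lines are nondegenerate normal, so the set is null. Countably many such sets and balls suffice. ∎

### The zero set is irreducible

For $J\subset\{1,\dots,p\}$, let $\lambda_j(s)=\ell_s^*$ if $j\in J$, and $\lambda_j(s)=\ell_s$ otherwise. Define
$$\Gamma_J(z)=\{\lambda_1(z_1)\otimes\cdots\otimes\lambda_p(z_p)\}f .$$
Then $\Gamma_\emptyset=Lf$. By (L2), the other $\Gamma_J$ are the normalized limits of $Lf$ at high frequencies. We write $z_{-j}$ for $z$ without its $j$th coordinate.

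**Theorem A.2** *Let $p\ge2$ and assume (A2). For every $J$, the zero set $Z$ of $\Gamma_J$ is a nonempty irreducible hypersurface. Moreover, let $\Lambda$ be entire, and suppose that for some $a'<1/2$, some $N$ and every fixed $z_{-1}$,*
$$\Lambda(z)=O\{(1+|z_1|)^Ne^{a'|\operatorname{Re}z_1|}\}. \tag{A.5}$$
*If $\Lambda$ vanishes on $Z$, then $\Lambda\equiv0$.*

*Proof.* Let $A_j(s)$ and $A_{jk}(s)$ result from applying $\lambda_j(s)$ to $x\mapsto f(xe_j)$ and $x\mapsto f(xe_j+e_k)$. Then $A_j$ has infinitely many zeros, all simple, and none shared with $A_{jk}$. This follows from Eq. 4 if $j\in J$, and from Eq. 5 and Lemma A.1 otherwise.

*Step 1: sheets.* Let $U$ be the set of points of $\mathbb C^{p-1}$ whose coordinates all have real part greater than a large $\kappa$. By (L1), for $z_{-j}\in U$, the function $z_j\mapsto\Gamma_J(z)$ is a nonzero multiple of $\lambda_j(z_j)b$, where $b$ is uniformly close in $H^1$ to $f(\cdot\,e_j)$.

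Its zeros are therefore simple, with exactly one in each of a fixed family of small disjoint discs about the zeros of $A_j$. This is Lemma A.1(a) if $j\notin J$, and is explicit if $j\in J$. By the implicit function theorem, $Z\cap\{z_{-j}\in U\}$ is a disjoint union of holomorphic graphs over $U$, one for each zero of $A_j$. Call these graphs the $j$-sheets. Each is connected and consists of regular points of $Z$. In particular, $Z$ is a nonempty hypersurface.

*Step 2: every component contains a sheet.* Let $W$ be an irreducible component of $Z$. Since $W\ne\mathbb C^p$, there is a $j$ such that $W$ is not a union of complex lines parallel to $e_j$.

Suppose that $W$ misses $\{z_{-j}\in U\}$. Then $-\log d_j=-\infty$ on an open set, and by Hartogs' theorem on all of $\mathbb C^p\setminus W$. The complement of $W$, and hence $W$, would be a union of lines parallel to $e_j$. This is a contradiction. So $W$ meets a $j$-sheet, and therefore contains it.

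*Step 3: a $j$-sheet is connected to almost all $k$-sheets.* Suppose that $W$ contains the $j$-sheet belonging to the zero $\sigma$ of $A_j$, and let $k\ne j$. Write $s=z_j$ and $t=z_k$, and let $u$ denote the remaining coordinates, if there are any.

By (L2), or by periodicity if $k\in J$, there are nonzero constants $c_m=c_m(u)$ such that
$$c_m\Gamma_J(s,t+2\pi im,u)\longrightarrow A_0^u(s)-e^{-t}A_1^u(s),\qquad |m|\to\infty, \tag{A.6}$$
locally uniformly in $(s,t)$. By (L1), the normalization can be chosen so that $A_0^u\to A_j$ and $A_1^u\to A_{jk}$ locally uniformly as the real parts of $u$ tend to $+\infty$.

Take a closed disc about $\sigma$, inside the disc of Step 1, on which $A_{jk}\ne0$. Fix $u$ and $t_0$ with all real parts greater than $\kappa+1$. If these real parts are large enough, $A_1^u$ has no zero in this disc, while by Hurwitz's theorem $A_0^u-e^{-t_0}A_1^u$ has a zero $s_0$ in it. In particular $A_0^u(s_0)A_1^u(s_0)\ne0$.

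Join $s_0$ to a point $s_1$ with $\operatorname{Re}s_1>\kappa$ by an arc that avoids the zeros of $A_0^uA_1^u$. Along the arc, continue
$$t(s)=\log\{A_1^u(s)/A_0^u(s)\},\qquad t(s_0)=t_0.$$
By Eq. A.6 and Rouché's theorem, for all large $|m|$ and all $s$ on the arc, $\Gamma_J(s,\cdot,u)$ has exactly one zero within distance $1$ of $t(s)+2\pi im$. This zero is simple, and it traces a path of regular points of $Z$.

The path starts on the $j$-sheet of $\sigma$, so it lies in $W$. It ends on the line $(s_1,\cdot,u)$, which meets each $k$-sheet exactly once. Apart from finitely many, the zeros on this line form a single sequence $\tau+2\pi im+o(1)$. All but finitely many of them are thus endpoints of these paths. Hence $W$ contains all but finitely many $k$-sheets.

Exchanging $j$ and $k$ shows that the same holds in every coordinate direction. Any two components therefore share a sheet, and so coincide.

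*Step 4: counting zeros.* Suppose that $\Lambda$ vanishes on $Z$, and fix $z_{-1}\in U$. The function $\Lambda(\cdot,z_{-1})$ has at least $R/\pi-O(1)$ zeros in $|z_1|\le R$. If it is not identically zero, Jensen's formula and Eq. A.5 give
$$R/\pi\le 2a'R/\pi+O(\log R),$$
which is false for large $R$. Thus $\Lambda$ vanishes on $\mathbb C\times U$, and hence everywhere. ∎

### Recovery from the zero set

From now on, $\mathcal G$ is a compact subset of $H^p(Q)$ consisting of densities that satisfy (A2). The sets in Theorem 4.1 are of this kind. A supremum over the empty set is taken to be zero.

**Lemma A.3** *There are $R$ and $C$ such that, for all $f\in\mathcal G$ and all $\psi\in L^2(Q)$ with $\int\psi=0$,*
$$\|\psi\|^2\le C\sum_{\alpha\in\mathbb Z^p}m_\alpha^2,\qquad m_\alpha=\sup_{Z_f\cap B_\alpha(R)}|L\psi| .$$

*Proof.* Let $\Pi=\{z:\operatorname{Re}z_1=\dots=\operatorname{Re}z_p=\kappa\}$. By (L1), $z_1\cdots z_pLf(z)$ is uniformly close to $f(0)$ on $\Pi$ when $\kappa$ is large. Hence, uniformly over $\mathcal G$,
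$$|Lf(z)|\asymp|z_1\cdots z_p|^{-1},\qquad z\in\Pi. \tag{A.7}$$

Fix $j$ and $z_{-j}$ with real parts $\kappa$. As in Step 1, $Lf(\cdot,z_{-j})$ is a nonzero multiple of $Lb$, with $b$ close to $f(\cdot\,e_j)$. By compactness of $\mathcal G$, for large $\kappa$ Lemma A.1 applies to all these $b$ with common constants.

Apply part (b) to the transform of $\psi$ in the coordinates other than $j$. Plancherel's theorem gives
$$\min_c\int_{\operatorname{Re}z_j=\kappa}|L\psi-cLf|^2\,|dz_j|\le C\sum_{t:\,Lf(t,z_{-j})=0}|L\psi(t,z_{-j})|^2. \tag{A.8}$$
The zeros $t$ lie in a fixed vertical strip, with boundedly many per unit height. For large $R$, the integral of the right side over $\operatorname{Im}z_{-j}$ is therefore at most $C\sum m_\alpha^2$.

Give $\Pi$ the product probability measure with density proportional to $|z_1\cdots z_p|^{-2}$, and put $\Theta=L\psi/Lf$. By Eq. A.7, the integral of the left side of Eq. A.8 is comparable to $E\operatorname{var}(\Theta\mid z_{-j})$. The Efron–Stein inequality (20) yields
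$$\operatorname{var}\Theta\le\sum_jE\operatorname{var}(\Theta\mid z_{-j})\le C\sum m_\alpha^2 .$$
Put $c=E\Theta$. Eq. A.7 and Plancherel's theorem on $\Pi$ give $\|\psi-cf\|^2\le C\sum m_\alpha^2$. Finally,
$$|c|=\Big|\int(\psi-cf)\Big|\le\|\psi-cf\|.\qquad∎$$

**Proof of Theorem 3.2.** (i) The identity $Lf\,L\nu=Lg\,L\mu$ holds on $|z|<\rho$. Write $\mu=\mu_1*\mu_2*\mu_3$. The transform $L\mu_2$ has no zeros. Neither does $L\mu_3$ on this ball, because there
$$|L\mu_3(z)-1|\le\int(e^{|z||x|}-1)\,\mu_3(dx)<1.$$
So the entire function $Lg\,L\mu_1$ vanishes on a nonempty open part of $Z_f$. By irreducibility, one of its two factors vanishes on all of $Z_f$. It is not $L\mu_1$, which satisfies Eq. A.5.

Lemma A.3 with $\psi=g-f$ now gives $g=f$. Since $Lf(i\xi)\ne0$ for a dense set of real $\xi$, also $\mu=\nu$.

(ii) Ranges add under convolution. In the first coordinate, each error therefore has less than half the range of $f*\nu$, and each signal has more than half. Shifts do not change zero sets. Theorem A.2, applied to $f$ and to $g$, thus gives $Z_f\subset Z_g$ and $Z_g\subset Z_f$.

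On the lines of Step 1, the asymptotic spacing of the zeros is $2\pi$ divided by the corresponding side length. The two boxes hence have equal sides. After a translation they coincide, and Lemma A.3 applies as in (i). ∎

### Stability

The next lemma allows division by the transform of an unknown error along $Z_f$, although that transform may vanish at points of $Z_f$.

**Lemma A.4** *For each $R$ there is $C$ such that, for all $f\in\mathcal G$, $\mu\in\mathcal F$, $\alpha\in\mathbb Z^p$ and entire $\Psi$,*
$$w_\mu(2\pi\alpha)\sup_{Z_f\cap B_\alpha(R)}|\Psi|\le C\sup_{Z_f\cap B_\alpha(R+1)}|\Psi\,L\mu| .$$

*Proof.* Suppose not. Then there are $f_l,\mu_l,\alpha_l,\Psi_l$ and points $z_l+2\pi i\alpha_l\in Z_{f_l}$, with $|z_l|\le R$, at which the inequality fails with $C=l$.

Pass to a subsequence along which $f_l\to f\in\mathcal G$ and $z_l\to z_*$, and each coordinate of $\alpha_l$ is either constant or tends to infinity in modulus. Let $J$ be the set of coordinates of the second kind. By (L2),
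$$G_l(z)=Lf_l(z+2\pi i\alpha_l)\prod_{j\in J}2\pi i\alpha_{lj}$$
converges locally uniformly to a translate $G$ of $\Gamma_J$.

Put $\Lambda_l(z)=L\mu_l(z+2\pi i\alpha_l)/w_{\mu_l}(2\pi\alpha_l)$. This is the transform of a complex measure on $S$. By Eq. 6 and the definition of $w$,
$$|\Lambda_l(i\xi)|\le M(1+|\xi|)^\gamma,\qquad \max_{|\xi|\le1}|\Lambda_l(i\xi)|=1 .$$
Use Eq. A.1 with $\theta$ supported in $\{|x_1|\le a'\}$, where $a<a'<1/2$. The Paley–Wiener bound for $L\theta$ gives
$$|\Lambda_l(z)|\le C(1+|z|)^\gamma\exp\big(a'|\operatorname{Re}z_1|+C|\operatorname{Re}z_{-1}|\big).$$
By Montel's theorem, a subsequence converges locally uniformly to some $\Lambda\not\equiv0$ with the same bound.

By Theorem A.2, the set $\{G=\Lambda=0\}$ has dimension at most $p-2$. There are thus a two-dimensional complex subspace $\mathcal P$, a radius $0<\varepsilon<1$ and a constant $c>0$ such that
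$$|G(z_*+v)|+|\Lambda(z_*+v)|\ge2c\qquad\text{for }v\in\mathcal P,\ |v|=\varepsilon.$$
For large $l$, it follows that $|\Lambda_l(z_l+v)|\ge c$ whenever $v\in\mathcal P$, $|v|=\varepsilon$ and $G_l(z_l+v)=0$.

The set $\{v\in\mathcal P:G_l(z_l+v)=0\}$ contains $0$. It has no isolated points, because $\dim\mathcal P=2$. The maximum principle on its part in $|v|\le\varepsilon$ gives
$$|\Psi_l(z_l+2\pi i\alpha_l)|\le\frac{1}{c\,w_{\mu_l}(2\pi\alpha_l)}\ \sup_{Z_{f_l}\cap B_{\alpha_l}(R+1)}|\Psi_l\,L\mu_l| .$$
This is a contradiction once $l>1/c$. ∎

**Theorem A.5** *Let $\mathcal G$ be as in Theorem 4.1. There is $C$ such that, for all $f\in\mathcal G$, $g\in\mathcal D$, $\nu,\mu\in\mathcal F$ and $T\ge1$, the difference $\Delta=g*\mu-f*\nu$ satisfies*
$$\|g-f\|^2\le C\,T^{2\gamma}\int_{|\xi|\le T}|L\Delta(i\xi)|^2d\xi+C\,T^{-2\beta}. \tag{A.9}$$

*Proof.* Apply Lemma A.3 to $\psi=g-f$. On $Z_f$ we have $L\psi\,L\mu=L\Delta$.

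Since $w_\mu(0)=1$, Eq. 6 gives $w_\mu(\xi)\ge M^{-1}(1+|\xi|)^{-\gamma}$. Lemma A.4, Eq. A.2 and the bound $|L\Delta(i\xi)|\le2$ imply
$$\sum_{|2\pi\alpha|\le T/2}m_\alpha^2\le CT^{2\gamma}\Big\{\int_{|\xi|\le T}|L\Delta(i\xi)|^2d\xi+T^{2p-N}\Big\}.$$
Choose $N=2p+2\gamma+2\beta$.

For the remaining terms, Eq. A.2 gives
$$\sum_{|2\pi\alpha|>T/2}m_\alpha^2\le CT^{-1/2}\int(1+|\xi|)^{1/2}|L\psi(i\xi)|^2d\xi\le CT^{-1/2}\|\psi\|_{1/4}^2 .$$
The last step uses that extension by zero is bounded from $H^{1/4}(Q)$ to $H^{1/4}(\mathbb R^p)$ (21, §1.4). By Sobolev interpolation with $\vartheta=1/(4\beta)$, the right side is at most
$$C\|\psi\|^{2-2\vartheta}\big(T^{-\beta}\|\psi\|_\beta\big)^{2\vartheta}.$$
Since $\|\psi\|_\beta\le2M$, Young's inequality bounds this by $\eta\|\psi\|^2+C_\eta T^{-2\beta}$ for any $\eta>0$. For small $\eta$, the first term is absorbed in the left side of Lemma A.3. ∎

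### Proof of Theorem 4.1

*The signal density.* Put $\Delta=\hat f*\hat\nu-f*\nu$. At the true pair, the criterion in Eq. 7 has expectation at most $2/n$. Minimality and the triangle inequality give
$$E\int_{\Omega_k}|L\Delta(i\xi)|^2d\xi\le8|\Omega_k|/n,\qquad k=1,2. \tag{A.10}$$
By Eq. A.9, $E\|\hat f-f\|^2\le C(T^{2\gamma+p}/n+T^{-2\beta})$. This is Eq. 8.

*The regression function and the error law.* By Eq. A.3, $|Lg(i\xi)|\le C\prod_j(1+|\xi_j|)^{-1}$ for all $g\in\mathcal D$. The substitution $u_j=\log(1+|\xi_j|)$ shows that
$$\frac{|\Omega_2|}n+\int_{\Omega_2^c}\prod_j(1+|\xi_j|)^{-2}d\xi\le Cn^{-1/2}(\log n)^{p-1}.$$
With Eq. A.10, this gives
$$E\|\Delta\|^2\le Cn^{-1/2}(\log n)^{p-1}. \tag{A.11}$$

Let $\psi=\hat f-f$ and $\chi=\hat\nu-\nu$. Then $f*\chi=\Delta-\psi*\hat\nu$, so $\|f*\chi\|\le\|\Delta\|+\|\psi\|$.

On $\Pi$, Eq. A.3 and A.7 show that $|L(x_jf)|$ and $|z_1\cdots z_p|^{-1}$ are both at most $C|Lf|$. The transform of $\hat F-F$ on $\Pi$ is $L\chi/(z_1\cdots z_p)$. Apply Plancherel's theorem on $\Pi$, noting that $e^{-\kappa\sum x_j}$ is bounded above and below on bounded sets. We obtain
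$$\|(xf)*\chi\|+\|\hat F-F\|_{L^2([-M,M]^p)}\le C\|f*\chi\| .$$

Eq. 1 gives the identity
$$(\hat r-r)(f*\nu)=(x\psi)*\hat\nu+(xf)*\chi-\hat r\,\Delta. \tag{A.12}$$
All terms are supported in a fixed bounded set, and $\hat r$ is bounded. The $L^1$ norm of the right side is thus at most $C(\|\psi\|+\|\Delta\|)$. Eq. 9 now follows from Eq. 8 and A.11.

*The lower bound.* This is the standard deconvolution construction (22). Let $f_0$ be the center of the given neighborhood. Choose a nonzero real $\phi\in C_c^\infty((0,1)^p)$ with $L\phi(i\xi)=O(|\xi|^{\gamma+1})$ at the origin.

Put $h=1/(2T)$. Place a number of order $h^{-p}$ of disjoint cubes $x_l+(0,h)^p$ in $Q_0=[1/4,3/4]^p$. For signs $\varsigma_l$, set
$$f_\varsigma=f_0+\eta h^\beta\sum_l\varsigma_l\phi_l,\qquad\phi_l(x)=\phi\{(x-x_l)/h\}.$$
The perturbation has $H^\beta$ norm $O(\eta)$. For small fixed $\eta$, all $f_\varsigma$ belong to $\mathcal G$ and are uniformly positive on $Q$.

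By compactness, $\nu$ gives mass bounded below to every ball of radius $1/4$ centered in its support. Hence $f_\varsigma*\nu\ge c$ on $Q_0+\operatorname{supp}\nu$. Plancherel's theorem gives $\|\phi_l*\nu\|^2\le Ch^{p+2\gamma}$.

Changing one sign therefore changes the law of one observation by at most $C\eta^2h^{2\beta+2\gamma+p}\le C\eta^2/n$ in $\chi^2$ divergence. It changes $f_\varsigma$ by $c\eta^2h^{2\beta+p}$ in squared $L^2$ norm. Assouad's lemma (23) gives a maximal risk of at least $c\eta^2h^{2\beta}$, which is of order $\epsilon_n^2$. ∎

### Proof of Theorem 4.2

The set $\mathcal D\times\mathcal E_\rho$ is compact in the product of the $L^2$ and weak topologies. On it, the function
$$(g,\mu)\longmapsto\int|L(g*\mu-f*\nu)(i\xi)|^2e^{-|\xi|^2}d\xi$$
is continuous. By Theorem 3.2(i), it vanishes only at $(f,\nu)$. As in Eq. A.10, its expected value at $(\hat f,\hat\nu)$ is $O(1/n)$. Hence $(\hat f,\hat\nu)\to(f,\nu)$ in probability.

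For $u\in L^1$, the map $\mu\mapsto u*\mu$ is continuous from weak convergence of probability laws to $L^1$. The right side of Eq. A.12 therefore tends to zero in $L^1$, in probability. Since $|\hat r-r|\le\sqrt p$, bounded convergence shows that the excess risk in Eq. 2 tends to zero. ∎

---

1. Galton, F. (1886) *J. Anthropological Institute* **15**, 246–263.
2. Robbins, H. (1956) *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.
3. Das, P. & Mulder, P.G.H. (1983) *Statistica Neerlandica* **37**.
4. Müller, H.-G., Abramson, I. & Azari, R. (2003) *Proc. Natl. Acad. Sci. USA* **100**, 9715–9720.
5. Li, T. & Vuong, Q. (1998) *J. Multivariate Analysis* **65**, 139–165.
6. Ignatiadis, N., Saha, S., Sun, D.L. & Muralidharan, O. (2023) *J. Am. Statistical Association* **118**, 987–999.
7. Capitao-Miniconi, J., Gassiat, E. & Lehéricy, L. (2024) arXiv:2409.02014.
8. Liang, T. (2025) arXiv:2511.09500.
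9. Chen, J., Deb, N. & Ignatiadis, N. (2026) arXiv:2605.31599.
10. Butucea, C. & Matias, C. (2005) *Bernoulli* **11**, 309–340.
11. Delaigle, A. & Hall, P. (2016) *J. Royal Statistical Society B* **78**, 231–252.
12. Gassiat, E., Le Corff, S. & Lehéricy, L. (2022) *Annals of Statistics* **50**, 303–323.
13. Lane, R.G. & Bates, R.H.T. (1987) *J. Optical Society of America A* **4**, 180–188.
14. Hayes, M.H. & McClellan, J.H. (1982) *Proc. IEEE* **70**, 197–198.
15. Rubel, L.A., Squires, W.A. & Taylor, B.A. (1978) *Annals of Mathematics* **108**, 553–567.
16. Xu, G., Liu, H., Tong, L. & Kailath, T. (1995) *IEEE Trans. Signal Processing* **43**, 2982–2993.
17. Chirka, E.M. (1989) *Complex Analytic Sets.* Kluwer, Dordrecht.
18. Range, R.M. (1986) *Holomorphic Functions and Integral Representations in Several Complex Variables.* Springer, New York.
19. Levin, B.Ya. (1996) *Lectures on Entire Functions.* American Mathematical Society, Providence.
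20. Efron, B. & Stein, C. (1981) *Annals of Statistics* **9**, 586–596.
21. Grisvard, P. (1985) *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston.
22. Fan, J. (1991) *Annals of Statistics* **19**, 1257–1272.
23. Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation.* Springer, New York.
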